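# Measurement-free deep quantum neural networks at polynomial cost when gradients do not explode

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantum computer can store a layer of neurons in the amplitudes of a few qubits and apply an activation function without measuring them. The usual constructions call each layer several times to build the next one, so their cost is exponential in the depth. We show how to avoid this growth for networks made of linear layers, entrywise analytic activations, analytic perceptron layers and normalizations, with block-encoded inputs and weights. We assume that the weights and the hidden vectors have bounded norm, and that the Jacobian between any two layers, at the given input, has norm at most $\kappa$. If normalizations are present, their inputs must be bounded away from zero, and the same Jacobian bound must also hold with the normalizing factors frozen. For depth $L$, we construct a unitary circuit that encodes the output to error $\varepsilon$ with $\mathrm{poly}(L,\kappa,\log(1/\varepsilon))$ calls to the data, independently of the width. The product of the gains of the layers does not enter the bound. Conversely, a circuit that remains accurate under small changes of the biases needs a number of calls at least proportional to the norm of the corresponding Jacobian.

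## I. Introduction

Amplitude encoding stores $2^n$ neuron values in $n$ qubits. To run a neural network in this format, one has to apply a nonlinear function to amplitudes. Maronese, Destri and Prati [1] gave a reversible perceptron that approximates an analytic activation by its Taylor polynomial. Their aim was a deep network, with the approximation power guaranteed by Hornik's theorem [2], in which no layer is measured. Later work [3,4] made a single activation more efficient by quantum singular value transformation [5].

The obstacle is depth. A circuit for a nonlinear function of a vector calls the circuit for that vector several times, and these factors multiply from layer to layer.

Existing proposals fall into two groups. The first measures after every layer and loads the result again [6,7]. It either reads the whole layer or discards its small entries, which may carry almost all of the norm. The second group remains coherent and pays the exponential cost [8,9]. In particular, Rattew, Huang, Guo, Pira and Rebentrost [8] implement $L$ residual blocks of width $N$ at a cost proportional to $\log^{2L}(\sqrt N/\varepsilon)$, and suggest that the dependence on $L$ is a fundamental limitation. A recent review [10] lists coherent evaluation at a cost polynomial in the depth as an open problem.

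The same obstacle occurs for nonlinear differential equations [11] and for iterative solvers acting on encoded vectors [12]. For differential equations, polynomial cost is known when dissipation dominates the nonlinearity [13,14].

Here we prove that the cost is controlled by the Jacobians that appear in backpropagation. Suppose that the activations are analytic, that the weights and hidden vectors have bounded norm, and that the Jacobians between layers have norm at most $\kappa$ at the given input. Normalization layers require two further conditions, stated in Section II. Then a measurement-free circuit encodes the output at a cost polynomial in $L$, $\kappa$, $\log N$ and $\log(1/\varepsilon)$ (Theorem 3). The nonlinearity need not be weak, and individual layers may be expanding. A lower bound, valid network by network, shows that the dependence on the Jacobians cannot be removed (Theorem 4).

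The main idea is to sample each layer only to choose a point at which to linearize it. The sampled vector may be far from the true one, yet the linearization is accurate, and the part that was not sampled continues through it coherently. Several ingredients have precedents. Sampling between layers appears in [7], our sampling rule is a form of matching pursuit [15], and solving for all time steps in one linear system follows [16]. The final correction combines a Newton step, as in [12], with a perturbation series of the kind used in [14].

Section II gives the definitions and the strategy, and Section III the local estimates. Sections IV and V construct a coarse trajectory and its correction. Section VI removes the measurements. Section VII contains the lower bound, examples and limitations, and Section VIII concludes.

## II. Definitions and general strategy

Vectors and matrices in the network are real, and $\|\cdot\|$ is the Euclidean or operator norm. A unitary *encodes* a matrix $X$ if $X$ is the block obtained by fixing designated input and output qubits to $0$. A vector is a matrix with one column.

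Fix parameters $P,H\ge2$. An *activation* is a function $f$, real on the real axis, that is analytic and satisfies $|f|\le H$ at all complex points within distance $1/H$ of $[-6P^2,6P^2]$. We assume that $f$ and its derivatives can be computed classically in polynomial time. The hyperbolic tangent, sigmoid, sine, swish and error functions, and any fixed polynomial, qualify with $H$ polynomial in $P$.

A network of depth $L$ is a recursion
$$x_0=b_0,\qquad x_\ell=F_\ell(x_{\ell-1})+b_\ell,\qquad \ell=1,\dots,L. \tag{1}$$
The vector $b_0$ is the input and the other $b_\ell$ are biases. Each $F_\ell$ is of one of four types.

1. *Linear:* $F(x)=Wx$, with $\|W\|\le P$.
2. *Entrywise:* $F(x)=\sum_i f(x_i)|i\rangle$, where $f$ is an activation with $f(0)=0$.
3. *Perceptron:* $F(x)=M^{-1/2}\sum_{j=1}^M f(w_j^Tx)|j\rangle$, where $f$ is an activation and $\|w_j\|\le P$.
4. *Normalization:* $F(x)=x/\|x\|$.

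Type 3 is a layer of the perceptrons of [1], and types 2 and 4 are used in [8]. A layer may also act on a leading block of coordinates and copy the others, which allows skip connections. The arguments below are then applied to that block.

The data are given by oracles encoding $b_\ell/P$, $W/P$ and $\mathcal W/P$, where
$$\mathcal W=\sum_j\big(w_j\otimes|j\rangle\big)\langle j|$$
prepares the weights of neuron $j$. Each oracle acts on at most $n$ qubits, and all dimensions are at most $2^n$. A *call* is a controlled use of an oracle or of its inverse.

Let $J_\ell=DF_\ell(x_{\ell-1})$ and $J_{\ell,m}=J_\ell\cdots J_{m+1}$, with $J_{m,m}=I$. Thus $J_{\ell,m}$ is the derivative of $x_\ell$ with respect to $b_m$. The *frozen derivative* $\bar DF(x)$ is $I/\|x\|$ for a normalization and $DF(x)$ for the other types. Its products along the trajectory are written $\bar J_{\ell,m}$. We assume:

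**(A)** $\|x_\ell\|\le P$ for all $\ell$, and every vector that is normalized has norm at least $1/P$.

**(B)** $\|J_{\ell,m}\|\le\kappa$ and $\|\bar J_{\ell,m}\|\le\kappa$ for all $0\le m\le\ell\le L$.

Both conditions concern only the trajectory of the given input. Without normalization layers, the two inequalities in (B) coincide.

From now on, "poly" denotes a fixed polynomial in $L,\kappa,P,H$. A matrix $X$ is *available* if there is a known $\alpha\le\mathrm{poly}$ such that, for every $\delta$, some circuit encodes $X/\alpha$ to error $\delta$ with a number of calls polynomial in $L,\kappa,P,H,\log(1/\delta)$. The number of other gates, and the classical time needed to write the circuit, may also depend polynomially on $n$. We use the following standard rules.

- **(R1)** Transposes, products of two available matrices, and tensor products with an identity are available. So are block matrices and linear combinations formed from polynomially many available matrices, with polynomially bounded coefficients.
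- **(R2)** If $v$ is available, so is $\operatorname{diag}(v)=\Delta(v\otimes I)$, where $\Delta=\sum_i|i\rangle\langle i,i|$ [17].
- **(R3)** If $X$ is available and $\|X\|\le\beta$ for a known $\beta$ between $1/\mathrm{poly}$ and poly, one can take $\alpha=2\beta$.
- **(R4)** If $X$ is available and $\|X^{-1}\|\le\mathrm{poly}$, then $X^{-1}$ is available.
- **(R5)** Let $X$ be symmetric and available, with spectrum in a known interval. If $g$ is efficiently computable, and is analytic and bounded by poly within distance $1/\mathrm{poly}$ of that interval, then $g(X)$ is available.

Rules (R1), (R3) and (R4) follow from Lemmas 52–53, Theorem 30 and Theorem 41 of [5]. For (R5), enlarge the interval by half the distance of analyticity and map it to $[-1,1]$. Theorem 30 of [5] encodes the shifted and rescaled matrix with $\alpha=1$. The Chebyshev series of $g$ then converges at rate $1-1/\mathrm{poly}$, and Theorem 56 of [5] applies. Phase factors are computable in polynomial time [18]. An error $\delta$ in the input of a singular value transformation of degree $d$ causes an error $O(d\sqrt\delta)$ in its output [5, Lemma 22].

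Consequently, the rules preserve availability when they are nested a *constant* number of times. Nesting them once per layer is what produces an exponential cost.

Our algorithm has three steps. It first replaces the layers, one at a time, by affine maps specified by a short classical record. The resulting affine network is solved as one linear system, so the nesting does not grow with $L$. It then corrects the remaining error by a rapidly converging series. Finally, it uncomputes the record.

## III. Local expansion of the layers

A *word of degree $m$* is a product of $O(m+1)$ matrices whose value is a column vector. Exactly $m$ factors are *slots*, of the form $e\otimes I$ or $e^T\otimes I$ for a variable vector $e$. The other factors are *constants*: they are available with $\alpha=1$, at a cost that may also depend polynomially on $m$. If the slots are filled with different vectors, a word becomes an $m$-linear map of norm at most $1$.

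Call $y$ *admissible* for a layer if $\|y\|\le5P$ and, in the case of a normalization, $\|y\|\ge1/(2P)$.

**Lemma 1.** *There is a number $C\ge P$, polynomial in $P$ and $H$, with the following properties for every layer $F$.*

*(a) On any convex set of admissible vectors, $\|D^2F\|\le C$ and $\bar DF$ is $C$-Lipschitz.*

*(b) If $y$ is admissible and available, then $F(y)$ and $DF(y)$ are available. Moreover, for $\|e\|\le1/(2C)$,*
$$F(y+e)=F(y)+DF(y)e+\sum_\omega c_\omega\,\omega(e). \tag{2}$$
*Here $\omega$ ranges over words of degree at least $2$. There are $O(m)$ words of degree $m$, and their coefficients $c_\omega$ are known nonnegative numbers with sum at most $C^m$.*

**Proof:** Linear layers need no argument. For an activation, Cauchy's estimate gives $|f'|\le H^2$ and $|f''|\le2H^3$ on $[-6P^2,6P^2]$. This proves (a) for types 2 and 3, and (a) for type 4 follows by direct differentiation. Cauchy's estimate also shows that
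$$g_m=\frac{f^{(m)}}{2H(2H)^m\,m!}$$
is bounded by $1/2$ within distance $1/(2H)$ of the interval.

For an entrywise layer, let $Y=\operatorname{diag}(y)$ and $h(z)=f(z)/z$. Then $F(y)=h(Y)y$ and $DF(y)=f'(Y)$ are available by (R1), (R2) and (R5). The Taylor term of degree $m$ is
$$2H(2H)^m\;g_m(Y)\,\big[\Delta(e\otimes I)\big]^{m-1}e .$$
By (R3) and (R5), $g_m(Y)$ is available with $\alpha=1$.

For a perceptron layer, let $u=M^{-1/2}\sum_j|j\rangle$ and $Z=\mathcal W^T(y\otimes I)=\operatorname{diag}(w_j^Ty)$. Then $F(y)=f(Z)u$ and $DF(y)=f'(Z)\mathcal W^T(I\otimes u)$ are available. The term of degree $m$ is
$$2H(2HP)^m\;g_m(Z)\,\big[P^{-1}\mathcal W^T(e\otimes I)\big]^m u .$$

For a normalization, the scalar $t=(y^Ty)^{-1/2}\le2P$ is available by (R5), and so is the unit vector $v=ty$. We have $F(y)=v$, $DF(y)=t(I-vv^T)$ and
$$F(y+e)=(v+te)\sum_{k\ge0}\binom{-1/2}{k}\big(2t\,v^Te+t^2e^Te\big)^k .$$
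Expanding gives terms $(t\,v^Te)^a(t^2e^Te)^b$ multiplied by $v$ or by $te$. They are multiples of words whose constants are $\pm v/2$, $v^T/2$ and $t/(4P)$. There are $O(m)$ terms of degree $m$, each with coefficient at most $2(32P)^m$. The series converges absolutely for $\|e\|\le1/(2C)$ if $C$ is a sufficiently large multiple of $P$. $\square$

The next lemma is an elementary stability estimate. It holds for arbitrary matrices and twice differentiable maps.

**Lemma 2.** *Suppose that all products $J_{\ell,m}=J_\ell\cdots J_{m+1}$, with $0\le m\le\ell\le L$, have norm at most $\kappa$.*

*(a) If $\|A_\ell-J_\ell\|\le\theta$ for all $\ell$ and $L\kappa\theta\le1/2$, then all products $A_\ell\cdots A_{m+1}$ have norm at most $2\kappa$.*

*(b) Let $(x_\ell)$ and $(y_\ell)$ be two sequences, with $J_\ell=DF_\ell(x_{\ell-1})$. Put $u_0=y_0-x_0$ and*
$$u_\ell=\big[y_\ell-F_\ell(y_{\ell-1})\big]-\big[x_\ell-F_\ell(x_{\ell-1})\big].$$
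*Suppose that $\|u_\ell\|\le\eta$ for all $\ell$, and let $\xi=2(L+1)\kappa\eta$. If $\|D^2F_\ell\|\le C$ within distance $\xi$ of $x_{\ell-1}$, and $C\xi^2\le\eta$, then*
$$\|y_\ell-x_\ell\|\le\xi,\qquad \Big\|y_\ell-x_\ell-\sum_{m\le\ell}J_{\ell,m}u_m\Big\|\le L\kappa C\xi^2 .$$

**Proof:** For (a), use the identity
$$A_\ell\cdots A_{m+1}=J_{\ell,m}+\sum_{a=m+1}^{\ell}J_{\ell,a}(A_a-J_a)A_{a-1}\cdots A_{m+1}.$$
The largest norm $\kappa'$ of such a product therefore satisfies $\kappa'\le\kappa+L\kappa\theta\kappa'$.

For (b), let $d_\ell=y_\ell-x_\ell$ and argue by induction. If $\|d_{a-1}\|\le\xi$, then $d_a=J_ad_{a-1}+u_a+\rho_a$ with $\|\rho_a\|\le C\xi^2$. Solving this recursion gives the second inequality. It also gives $\|d_\ell\|\le(L+1)\kappa\eta+L\kappa\eta\le\xi$. $\square$

With $C$ as in Lemma 1, we now fix
$$\Gamma=(L+1)\kappa C,\qquad \eta=2^{-7}\Gamma^{-5},\qquad \xi=2(L+1)\kappa\eta . \tag{3}$$
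These values do not depend on the final accuracy $\varepsilon$. They satisfy
$$\xi\le\frac1{2P},\qquad C\xi^2\le\eta,\qquad L\kappa(\eta+C\xi)\le\frac12,\qquad L\kappa C\xi^2\le\frac\eta4 . \tag{4}$$
In particular, every vector within distance $\xi$ of $x_{\ell-1}$ is admissible for $F_\ell$ and has norm at most $2P$.

## IV. Computation of a coarse trajectory

A vector of large dimension cannot be learned in Euclidean norm from a few samples. A layer can nevertheless be linearized at that vector.

**Lemma 3.** *Let $y$ be available and admissible for a layer $F$, with $\|y\|\le2P$. There is a procedure with measurements, making a number of calls polynomial in $L,\kappa,P,H,\log(1/\delta)$, that outputs a classical string. With probability at least $1-\delta$, the string specifies a matrix $A$ and a vector $c$ such that*
$$\|Ay+c-F(y)\|\le\eta,\qquad \|A-\bar DF(y)\|\le\eta . \tag{5}$$
*Both $A$ and $c$ are available from the string and the weight oracle of this layer alone. Their circuits do not use the circuit for $y$.*

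**Proof:** Available scalars can be estimated to precision $1/\mathrm{poly}$ by repeated Hadamard tests. We use polynomially many estimates and sampling rounds, and give each a failure probability $\delta/\mathrm{poly}$.

For a linear layer, take $A=W$ and $c=0$. For a normalization, find $\tilde t$ within $\eta/(2P)$ of $1/\|y\|$, and take $A=\tilde tI$ and $c=0$.

For the other two types, put $\theta=\eta/(5H^3P^4)$. In the entrywise case, write $w_j=|j\rangle$. Start from $\hat y=0$ and repeat the following round.

1. Draw a batch of indices $j$. For a perceptron layer, draw them uniformly. For an entrywise layer, obtain them by measuring an encoding of $(y-\hat y)/(4P)$.
2. For each index drawn, estimate $t_j=w_j^T(y-\hat y)$ to precision $\theta/4$.
3. If some estimate has modulus at least $\theta/2$, choose one such $j$ and add $\pm\theta w_j/(4P^2)$ to $\hat y$, with the sign of the estimate. Otherwise stop.

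At an update, $|t_j|\ge\theta/4$ and the sign is correct. Hence $\|y-\hat y\|^2$ decreases by at least
$$\frac{\theta^2}{8P^2}-\frac{\theta^2}{16P^2}=\frac{\theta^2}{16P^2}.$$
Thus $\|y-\hat y\|\le2P$ throughout, and there are at most $64P^4/\theta^2$ updates. The string is the list of their indices and signs.

Any drawn index with $|t_j|>\theta$ causes an update. In the entrywise case, with an encoding accurate to $\theta/(8P)$, each such index is drawn with probability at least $(\theta/8P)^2$. Batches of size $\mathrm{poly}\cdot\log(1/\delta)$ therefore ensure the following when the procedure stops:

- in the entrywise case, $|t_j|\le\theta$ for every $j$;
- in the perceptron case, $|t_j|\le\theta$ for all but a fraction $\theta^2$ of the indices.

Set
$$A=DF(\hat y),\qquad c=F(\hat y)-DF(\hat y)\hat y .$$
The vector $\hat y$ has norm at most $4P$ and is a known combination of polynomially many $w_j$. By Lemma 1, $A$ and $c$ are available from the string and the weight oracle.

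It remains to check (5). We use $|f''|\le2H^3$. In the entrywise case,
$$\|Ay+c-F(y)\|\le H^3\Big(\sum_jt_j^4\Big)^{1/2}\le2PH^3\theta,\qquad \|A-DF(y)\|\le2H^3\theta .$$
In the perceptron case, $|t_j|\le2P^2$ for every $j$, so the mean of $t_j^2$ is at most $5P^4\theta^2$. Therefore
$$\|Ay+c-F(y)\|\le H^3\Big(\frac1M\sum_jt_j^4\Big)^{1/2}\le2\sqrt5\,H^3P^4\theta .$$
Bounding the operator norm by the Frobenius norm gives
$$\|A-DF(y)\|\le2H^3P\Big(\frac1M\sum_jt_j^2\Big)^{1/2}\le2\sqrt5\,H^3P^3\theta .$$
All four bounds are at most $\eta$. $\square$

A bold letter denotes a stacked vector, such as $\mathbf x=(x_0,\dots,x_L)$.

**Theorem 1.** *Assume (A) and (B). There is a procedure with measurements, making a number of calls polynomial in $L,\kappa,P,H,\log(1/\delta)$, that outputs a classical record. With probability at least $1-\delta$ the record is* good, *in the following sense. Given the record, a vector $\mathbf y$ is available that satisfies $y_0=x_0$ and*
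$$\|y_\ell-F_\ell(y_{\ell-1})-b_\ell\|\le\eta,\qquad \|y_\ell-x_\ell\|\le\xi,\qquad \ell=1,\dots,L. \tag{6}$$

**Proof:** We construct pairs $(A_\ell,c_\ell)$ in order, and define
$$y_0=b_0,\qquad y_\ell=A_\ell y_{\ell-1}+c_\ell+b_\ell .$$
Suppose that the pairs with indices $a\le\ell$ have been found, and that each satisfies (5) for $F_a$ at $y_{a-1}$. Then the first inequality in (6) holds up to $\ell$. The second follows from Lemma 2(b) and (4).

By Lemma 1(a),
$$\|A_a-\bar DF_a(x_{a-1})\|\le\eta+C\xi .$$
Condition (B) and Lemma 2(a) now bound every product $A_a\cdots A_{m+1}$ by $2\kappa$.

Let $\mathbf A$ be the block matrix with $A_1,\dots,A_\ell$ on its first subdiagonal and zeros elsewhere. Then
$$(y_0,\dots,y_\ell)=(I-\mathbf A)^{-1}(b_0,\;c_1+b_1,\;\dots,\;c_\ell+b_\ell). \tag{7}$$
The nonzero blocks of the inverse are the products just bounded. Summing over its block diagonals gives $\|(I-\mathbf A)^{-1}\|\le2(L+1)\kappa$.

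The circuits for $A_a$ and $c_a$ use only the record and the original oracles. Hence (R1) and (R4) make (7) available, with a polynomial bound that is *the same for every $\ell$*. If $\ell<L$, apply Lemma 3 to $y_\ell$ and $F_{\ell+1}$, with failure probability $\delta/L$, to obtain the next pair.

The costs of the $L$ stages add. We impose the same limits on the number of updates and on circuit sizes when an earlier stage has failed, so the total cost is always polynomial. $\square$

## V. Computation of the correction

Decreasing $\eta$ in Theorem 1 would give a cost polynomial in $1/\varepsilon$. To obtain a logarithmic dependence, we keep $\eta$ fixed and solve for the remaining error.

**Theorem 2.** *Assume (A) and (B). Given a good record, the exact trajectory $\mathbf x$ is available.*

**Proof:** We write a fixed-point equation for the correction, expand its solution over trees, and encode the expansion.

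*The equation.* Put $r_0=0$ and $r_\ell=F_\ell(y_{\ell-1})+b_\ell-y_\ell$. Let $\mathbf J$ have the blocks $DF_\ell(y_{\ell-1})$ on its first subdiagonal, and let $K=(I-\mathbf J)^{-1}$. Lemmas 1(a) and 2(a), together with (4) and (6), give
$$\|K\|\le2(L+1)\kappa\le\Gamma,\qquad \|K\mathbf r\|\le\Gamma^2\eta .$$
By Lemma 1(b) and (R4), both $K$ and $K\mathbf r$ are available. By (R3), the matrices $K/(2\Gamma)$ and $K\mathbf r/(2\Gamma^2\eta)$ are available with $\alpha=1$.

Let $s=8\Gamma^2\eta$, so that $s\le1/(2C)$. Let $\pi_\ell$ extract the block $\ell$ of a stacked vector. For $\|\mathbf e\|\le1$, the expansion (2) shows that $\mathbf y+s\mathbf e$ satisfies the recursion (1) exactly when
$$\mathbf e=\frac14\,\frac{K\mathbf r}{2\Gamma^2\eta}+\sum_{\ell=1}^L\sum_\omega 2\Gamma c_\omega s^{m(\omega)-1}\;\frac{K}{2\Gamma}\,\pi_\ell^T\,\omega(\pi_{\ell-1}\mathbf e). \tag{8}$$
The inner sum runs over the words of $F_\ell$ at $y_{\ell-1}$, and $m(\omega)$ is the degree.

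Equation (8) has the form
$$\mathbf e=\sum_\sigma p_\sigma\,\sigma(\mathbf e),$$
where the $\sigma$ are words in $\mathbf e$, one of them of degree zero, and the $p_\sigma$ are known nonnegative numbers. Their sum satisfies
$$\sum_\sigma p_\sigma\le\frac14+2\Gamma L\sum_{m\ge2}C^ms^{m-1}\le\frac14+4\Gamma LC^2s\le\frac14+32\Gamma^5\eta=\frac12 . \tag{9}$$

*The tree expansion.* Consider finite ordered rooted trees in which each node is labelled by a word $\sigma$ and has one child for each slot of $\sigma$. The value $v(\tau)$ of a tree is obtained by filling the slots of its root with the values of its subtrees. Thus $\|v(\tau)\|\le1$. Let $p(\tau)$ be the product of the weights $p_\sigma$ of its nodes, and let $|\tau|$ be the number of nodes.

Let $S_h$ be the sum of $2^{|\tau|}p(\tau)$ over trees with at most $h$ levels. Then $S_0=0$ and
$$S_{h+1}=\sum_\sigma2p_\sigma S_h^{\,m(\sigma)},$$
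with the convention $0^0=1$. By (9) and induction, $S_h\le1$ for all $h$. Consequently,
$$\mathbf e=\sum_\tau p(\tau)\,v(\tau)$$
converges absolutely, has norm at most $1$, and satisfies
$$\Big\|\mathbf e-\sum_{|\tau|\le d}p(\tau)\,v(\tau)\Big\|\le2^{-d}. \tag{10}$$
Grouping trees by their root and using multilinearity shows that $\mathbf e$ solves (8). The recursion (1) has only one solution, so $\mathbf x=\mathbf y+s\mathbf e$.

*The circuit.* A tree with at most $d$ nodes uses only words of degree less than $d$, of which there are $O(Ld^2)$. Prepare $d$ independent registers. Each holds such a word $\sigma$ with amplitude $\sqrt{p_\sigma}$, and a null symbol with the remaining amplitude.

Read the registers as the preorder listing of a tree. These listings are prefix-free, and the probability that the sequence begins with the listing of $\tau$ is $p(\tau)$. If no complete listing occurs before a null symbol or the end of the sequence, set a flag qubit to $1$, so that this branch contributes zero to the encoded block.

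A tree with at most $d$ nodes has at most $d-1$ slots. Its value is therefore a product of $O(d)$ constants or their transposes, each tensored with identities. We compute reversibly from the listing the order of these factors and the registers on which they act. At each of the $O(d)$ positions, controlled swaps select the registers. We then apply the circuit of every possible constant, and its inverse, each controlled on being the one required. Each position uses fresh flag qubits.

Uncomputing the classical work and undoing the preparation of the $d$ registers encodes the truncated sum in (10). If the constants have error $\delta/d$, the error of the product is $O(\delta)$. Taking $d=\lceil\log_2(1/\delta)\rceil$ shows that $\mathbf e$ is available. The rules (R1)–(R5) were nested only a constant number of times. By (R1), $\mathbf x$ is available. $\square$

## VI. The measurement-free circuit

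**Theorem 3.** *Fix the layer types, dimensions and activations of a network, and parameters $P,H,\kappa$. For every $0\le\ell\le L$ and $0<\varepsilon<1/2$ there is a unitary circuit with the following property. For all inputs, biases and weights satisfying (A) and (B), it encodes $x_\ell/(2P)$ to error $\varepsilon$. It makes*
$$\mathrm{poly}\big(L,\kappa,P,H,\log(1/\varepsilon)\big)$$
*calls. Its number of other gates, its number of qubits and the classical time needed to construct it are polynomial in the same parameters and in $n$. The same bounds hold for encoding any Jacobian $J_{\ell,m}/(2\kappa)$.*

**Proof:** Given a good record $\rho$, Theorem 2 and (R3) provide a circuit $V_\rho$ encoding $x_\ell/(2P)$ to error $\varepsilon/3$. For any other record, let $V_\rho$ be the circuit produced by the same classical algorithm within the same size limit, or the identity if it produces none.

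Run the procedure of Theorem 1 with $\delta=\varepsilon/3$, deferring all its measurements. This gives a unitary $G$ such that
$$G|0\rangle=\sum_\rho|\rho\rangle|\gamma_\rho\rangle ,$$
where the probabilities $q_\rho=\|\gamma_\rho\|^2$ of the bad records sum to at most $\varepsilon/3$. Let $V=\sum_\rho|\rho\rangle\langle\rho|\otimes V_\rho$, with $V_\rho$ acting on new registers. Then
$$\langle0|G^\dagger VG|0\rangle=\sum_\rho q_\rho V_\rho .$$
All good records encode approximations of the *same* vector, and every encoded block has norm at most $1$. The block of $G^\dagger VG$ is therefore within $\varepsilon/3+2\varepsilon/3$ of $x_\ell/(2P)$.

Both $G$ and $V$ execute circuits whose descriptions are computed from a register. Between consecutive calls, this is done by a universal circuit that uses no oracle. Each call is replaced by controlled swaps and by controlled calls to the $O(L)$ possible oracles and inverses. The overhead is polynomial, and the number of calls remains independent of $n$.

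For the Jacobians, apply Lemma 1(b) to the available vectors $x_{\ell-1}$ to obtain the matrices $J_\ell$. Place them on the first subdiagonal of a block matrix $\mathbf J_x$. The blocks of $(I-\mathbf J_x)^{-1}$ are the $J_{\ell,m}$, which are available by (B) and (R4). Apply (R3) and remove the record as above. $\square$

The output has the same format as the input, so the circuit can serve as a subroutine of another quantum algorithm. Applying $J_{L,m}^T$ to the gradient of a loss at the output gives its gradient with respect to $b_m$. Theorem 3 thus covers the backward pass as well.

Because the dependence on depth is polynomial, one can also pass to continuous time.

**Corollary 3.1.** *Let $x(t)$ solve $\dot x=Wx+f(x)+b$ on $[0,T]$, where $T\ge1$ and $f$ is an entrywise activation with $f(0)=0$. Suppose that $W/P$, $b/P$ and $x(0)/P$ are encoded by oracles and that $\|x(t)\|\le P/4$. Suppose also that the propagators $\Phi(t,t')$ of the equation linearized along $x$ have norm at most $\kappa$ for $t'\le t$. Then $x(T)/(2P)$ can be encoded to error $\varepsilon$ with $\mathrm{poly}(T,\kappa,P,H,1/\varepsilon)$ calls.*

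**Proof:** Consider the Euler map $F(x)=x+h(Wx+f(x)+b)$, with $h=T/L$. There is a $B$, polynomial in $P$ and $H$, such that for $h\le1/B$
$$\|x(t+h)-F(x(t))\|\le Bh^2,\qquad \|DF(x(t))-\Phi(t+h,t)\|\le Bh^2 ,$$
and $\|D^2F\|\le Bh$ on the ball of radius $P$.

Take $h$ to be a sufficiently small inverse polynomial in $T,\kappa,B,1/\varepsilon$. By Lemma 2(a), the products of the matrices $DF(x(\ell h))$ have norm at most $2\kappa$. Apply Lemma 2(b) with defect $Bh^2$ and second derivative bound $Bh$. The Euler iterates stay within $O(T\kappa Bh)$ of the solution, and this is at most $\min(\varepsilon,1/4)$. A second use of Lemma 2(a) bounds the Jacobian products along the iterates by $4\kappa$.

Each Euler step consists of three layers,
$$x\mapsto(x,x),\qquad (x,z)\mapsto\big(x,f(z)/H^2\big),\qquad (x,z)\mapsto(I+hW)x+hH^2z+hb .$$
For small $h$, their matrices have norm at most $2$ and can be encoded with $O(1)$ calls. This network satisfies (A), and (B) with $O(\kappa)$. Apply Theorem 3 with error $\varepsilon/2$. $\square$

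Unlike the algorithms of [13,14], this requires no dissipation that dominates the nonlinearity. Those algorithms, on the other hand, allow quadratic terms that are not entrywise.

## VII. Discussion

### A. Necessity of the bound on the Jacobians

The following application of the hybrid argument [19] holds for each individual network.

**Theorem 4.** *Let a network satisfy (A) and (B), fix $m\le\ell$, and suppose that $\|b_m\|\le P/2$. Let $\eta$ be as in (3). Consider a circuit that encodes the output $x'_\ell/(2P)$ to error $\eta/(16P)$ whenever the oracle for $b_m/P$ is replaced by any encoding of $b'_m/P$ with $\|b'_m-b_m\|\le\eta$. Then the circuit calls that oracle at least*
$$\frac14\Big(\|J_{\ell,m}\|-\frac12\Big)$$
*times.*

**Proof:** Let $g=\|J_{\ell,m}\|$, choose a unit vector $v$ with $\|J_{\ell,m}v\|=g$, and put $b'_m=b_m+\eta v$. By Lemma 2(b) and (4),
$$\|x'_\ell-x_\ell\|\ge\eta(g-1/4).$$
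The blocks encoded in the two cases therefore differ by at least $\eta(g-1/2)/(2P)$.

Complete $b_m/P$ and $b'_m/P$ to unit vectors $\psi$ and $\psi'$ by adding one nonnegative coordinate outside the encoded block. Both original vectors have norm at most $0.6$, so $\|\psi-\psi'\|\le2\eta/P$. Let $U$ prepare $\psi$, and let $U'=RU$, where $R$ is the plane rotation taking $\psi$ to $\psi'$. Then $\|U-U'\|\le2\eta/P$.

With $Q$ calls, the two circuits differ by at most $2Q\eta/P$. Comparing the two bounds proves the claim. $\square$

Suppose that (A) and (B) hold with a factor of two to spare, and that all $\|b_m\|\le P/2$. By Lemma 2, the perturbed networks also satisfy (A) and (B), so Theorem 3 supplies circuits of the kind considered in Theorem 4. For such a network without normalizations, the cost of its hardest hidden layer thus lies between a constant multiple of $\max_{\ell,m}\|J_{\ell,m}\|$ and a polynomial in that number and in $L,P,H$.

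### B. Application to specific architectures

*Multilayer perceptrons.* The neuron of [1] computes $f(kz)$, where $z=(w\cdot x+b)/(N+1)$ and all entries lie in $[-1,1]$. This is a neuron of type 3, with input $(x,1)/\sqrt{N+1}$ and weight vector $k(w,b)/\sqrt{N+1}$. A linear layer with a bias restores this input format after each perceptron layer. For a fixed bounded activation and fixed $k$, both $P$ and $H$ are constants. The deep network envisaged in [1] therefore has polynomial cost on every input at which its Jacobians are polynomially bounded.

This can hold even when the global Lipschitz constant is exponential. Take $f=\tanh$, and let $w_j=2u$ for all $j$, where $u$ is the uniform unit vector. With no biases, the derivative of the network at the origin has norm $2^L$. On input $u$, the hidden vectors are $a_\ell u$ with $a_\ell\ge0.95$. Every $J_\ell$ then has norm less than $1$, so $\kappa=1$.

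*Networks with bounded spectral norms.* Let $x\mapsto\tanh(Wx)$ act on the amplitudes, with $\|W\|\le1$ in each layer and $\|x_0\|\le1$. Conditions (A) and (B) hold automatically, with $\kappa=1$. They also hold with constant $P$ and $\kappa$ for $L$ residual blocks $x\mapsto x+L^{-1}W'\tanh(Wx)$, where $\|W\|,\|W'\|\le1$. In both cases, the cost is polynomial in $L$, $n$ and $\log(1/\varepsilon)$ for all such weights and inputs.

*Normalized residual blocks.* The block of [8] maps a unit vector $x$ to the normalization of $x+\operatorname{erf}(4Wx/5)$, with $\|W\|\le1$. The activation has Lipschitz constant below $0.91$, so the norm before normalization lies between $0.09$ and $1.91$. Hence $P$ and $H$ are constants, and $\kappa\le2^{O(L)}$. Theorem 3 gives the cost
$$2^{O(L)}\,\mathrm{poly}\big(n,\log(1/\varepsilon)\big)$$
in all cases, with an exponent of the logarithm that no longer depends on $L$. The cost is polynomial in $L$ whenever $\kappa$ is.

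### C. Limitations

The degree of our polynomial bound is large and has not been optimized. Theorem 4 matches it only up to a polynomial. The output is an encoding, and reading one of its coordinates to precision $\varepsilon$ by amplitude estimation takes a further factor $O(P/\varepsilon)$.

ReLU is not covered. An entrywise activation rescaled to act on amplitudes of size $N^{-1/2}$ makes $H$ grow with $N$. Some dependence on the width is to be expected in that regime, since preparing the normalized entrywise square of a random state takes $\Omega(N^{1/3})$ queries [20].

Finally, we do not know whether the bound on the frozen Jacobians is necessary for networks with normalization layers.

## VIII. Conclusions

For the four layer types considered here, and under conditions (A) and (B), a deep amplitude-encoded network can be evaluated by a unitary circuit at a cost polynomial in its depth, in the logarithm of its width and in the number of digits of precision. A short classical record reduces the network to an affine one, a convergent series restores full accuracy, and the record is then uncomputed. For networks without normalization layers, and with polynomial norm and analyticity bounds, an exponential cost in the depth can arise only when the gradients themselves grow exponentially.

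## References

[1] M. Maronese, C. Destri and E. Prati, Quantum activation functions for quantum neural networks, arXiv:2201.03700 (2022).

[2] K. Hornik, Approximation capabilities of multilayer feedforward networks, Neural Networks 4, 251 (1991).

[3] N. Guo, K. Mitarai and K. Fujii, Nonlinear transformation of complex amplitudes via quantum singular value transformation, Phys. Rev. Research 6, 043227 (2024).

[4] A. G. Rattew and P. Rebentrost, Non-linear transformations of quantum amplitudes: exponential improvement, generalization, and applications, arXiv:2309.09839 (2023).

[5] A. Gilyén, Y. Su, G. H. Low and N. Wiebe, Quantum singular value transformation and beyond, STOC 2019. Numbering follows arXiv:1806.01838.

[6] J. Allcock, C.-Y. Hsieh, I. Kerenidis and S. Zhang, Quantum algorithms for feedforward neural networks, ACM Trans. Quantum Comput. 1 (2020).

[7] I. Kerenidis, J. Landman and A. Prakash, Quantum algorithms for deep convolutional neural networks, ICLR 2020.

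[8] A. G. Rattew, P.-W. Huang, N. Guo, L. Pira and P. Rebentrost, Accelerating inference for multilayer neural networks with quantum computers, arXiv:2510.07195 (2025).

[9] P. Ivashkov, P.-W. Huang, K. Koor, L. Pira and P. Rebentrost, QKAN: quantum Kolmogorov–Arnold networks, arXiv:2410.04435 (2024).

[10] Y. Ji et al., Quantum deep learning: a comprehensive review, arXiv:2603.06644 (2026).

[11] S. K. Leyton and T. J. Osborne, A quantum algorithm to solve nonlinear differential equations, arXiv:0812.4423 (2008).

[12] M. Deiml and D. Peterseim, Nonlinear quantum computation by amplified encodings, arXiv:2411.16435 (2024).

[13] J.-P. Liu, H. Ø. Kolden, H. K. Krovi, N. F. Loureiro, K. Trivisa and A. M. Childs, Efficient quantum algorithm for dissipative nonlinear differential equations, Proc. Natl. Acad. Sci. 118, e2026805118 (2021).

[14] C. Xue, Y.-C. Wu and G.-P. Guo, Quantum homotopy perturbation method for nonlinear dissipative ordinary differential equations, New J. Phys. 23, 123035 (2021).

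[15] S. Mallat and Z. Zhang, Matching pursuits with time-frequency dictionaries, IEEE Trans. Signal Process. 41, 3397 (1993).

[16] D. W. Berry, High-order quantum algorithm for solving linear differential equations, J. Phys. A 47, 105301 (2014).

[17] Z. Holmes, N. J. Coble, A. T. Sornborger and Y. Subaşı, Nonlinear transformations in quantum computation, Phys. Rev. Research 5, 013105 (2023).

[18] J. Haah, Product decomposition of periodic functions in quantum signal processing, Quantum 3, 190 (2019).

[19] C. H. Bennett, E. Bernstein, G. Brassard and U. Vazirani, Strengths and weaknesses of quantum computing, SIAM J. Comput. 26, 1510 (1997).

[20] K. Bhateja, M. Esmaili and A. Mantri, Tight query lower bounds for quantum sampling, with an application to certified randomness, arXiv:2610.06721 (2026).
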